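# Exponentially Convergent Calculation of the Chebyshev Center for Almost Every Linear Image of a Convex Compact Set

Claude

*Autonomous unpublished manuscript*

We consider a convex compact set in $\mathbb{R}^n$, $n$ fixed, which is accessible through exact values of its supporting function. A linear programming algorithm on a locally refined grid finds its Chebyshev center with a guaranteed relative error $\varepsilon$. We prove that for every set and almost every linear image of it the algorithm uses $O(\ln\frac1\varepsilon)$ values, with a constant depending on the image. After a random linear perturbation of size $\sigma$, the number of values is bounded with probability at least $1-\alpha$ by a polynomial in $\ln\frac1\varepsilon$, $\frac1\sigma$, $\frac1\alpha$ which does not depend on the set. No smoothness or strict convexity is assumed. Without a perturbation, every deterministic algorithm needs a power of $\frac1\varepsilon$ values for some sets.

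Keywords: Chebyshev center, supporting function, adaptive grid, linear programming, smoothed analysis, covariance matrix.

2020 Mathematics Subject Classification: Primary: 52A20, 90C34; secondary: 49J52, 68Q25, 90C05.

## 1. Introduction and main notations

The dimension $n\ge 2$ is fixed throughout. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B_r(x)$ for a closed ball, $\operatorname{co}$ for the convex hull and $\operatorname{vol}$ for the Lebesgue measure. The notation $f\lesssim g$ means that $f\le cg$ with a constant $c$ depending only on $n$. Symmetric $n\times n$ matrices form a Euclidean space of dimension $m=n(n+1)/2$ with the inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and the norm $\|\cdot\|_F$.

Let $A\subset\mathbb{R}^n$ be a convex compact set with more than one point. The center $C(A)$ of the smallest ball containing $A$ is the *Chebyshev center*, and $R(A)$ denotes the radius of this ball. Points of $A$ on its boundary are called *contact points*. We ask how many values of the supporting function $s(p,A)=\max_{a\in A}(p,a)$ are needed to find a point $x$ with

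$$\|x-C(A)\|\le\varepsilon R(A).\tag{1}$$

Balashov [2] replaced the ball by a polyhedron built on a grid of $N$ unit vectors and obtained a linear programming problem. For a polyhedron $A$ which is reproduced exactly by the grid, his error estimate is of order $N^{-1/(n-1)}$. It improves to $N^{-2/(n-1)}$ if $C(A)$ is interior to the convex hull of the contact points. The method was extended to other covering bodies in [3]. Arkhipov [1] proposed a gradient-type method with superlinear convergence, which is guaranteed under additional assumptions on the sets. For arbitrary sets no method can guarantee more than a power rate, see Theorem 4.4.

We show that this obstruction is exceptional, whatever the set $A$ may be. For $0<\sigma\le\frac12$ put

$$U_\sigma=\{Q=Q^T\mid \|Q-I\|_F\le\sigma\},\qquad A_Q=Q^{1/2}A .$$

Finding $C(A_Q)$ is the same as finding the Chebyshev center of $A$ in the norm $(Qx,x)^{1/2}$. In Section 2 we give a variable-step version of the method of [2], which ensures (1) for every input. Let $N(A,\varepsilon)$ be the number of values it uses. Our main result (Theorem 4.2) is that, for every $A$ and for $Q$ uniformly distributed in $U_\sigma$,

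$$N(A_Q,\varepsilon)\lesssim\Big(\frac{\ln(1/\varepsilon)}{\sigma\alpha}\Big)^{3n/2}\ln\frac1\varepsilon\quad\text{with probability at least }1-\alpha .$$

Moreover, $N(TA,\varepsilon)=O(\ln\frac1\varepsilon)$ for almost every matrix $T$, with a constant depending on $TA$ (Theorem 4.3). In both statements the center being calculated is that of the transformed set.

The first estimate is a smoothed complexity bound in the sense of Spielman and Teng [14], in the high-probability form used by Beier and Vöcking [4]. Kelner and Nikolova [10] obtained a smoothed bound for the related problem of low-rank quasi-concave minimization over integral polytopes. Refinement at active constraints is a known device in semi-infinite programming [9], and second-order bounds are known to keep the number of cells under control near a nondegenerate optimum [7]. It is also known that almost every linear function has quadratic growth at its extremum on a convex compact set [6], and that a Baire-typical planar convex curve has three contact points [15]. Our task is to get an estimate which is uniform in $A$ when the perturbation has only $m$ parameters and the configuration of the contact points is not under our control.

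We work with the dual problem, cf. [8]. For a probability measure $\mu$ on $A$, let $\bar\mu$ be its mean and $\Sigma_\mu$ its covariance matrix. Then

$$\int\|b-x\|^2\,d\mu(b)=\operatorname{tr}\Sigma_\mu+\|\bar\mu-x\|^2\qquad\forall x\in\mathbb{R}^n.\tag{2}$$

The point $C(A)$ belongs to the convex hull of the contact points [5, Theorem 11.5.8]. Hence it is the mean of a probability measure supported on affinely independent contact points. We call any such measure a *Jung measure*. By (2),

$$R(A)^2=\max_\mu\operatorname{tr}\Sigma_\mu,\tag{3}$$

$$A\subset B_r(x)\ \Longrightarrow\ \|x-C(A)\|^2\le r^2-R(A)^2,\tag{4}$$

and every Jung measure attains the maximum in (3). In particular, $R(A_Q)^2=\max_\mu\langle Q,\Sigma_\mu\rangle$ is the maximum of a linear function with coefficients $Q$.

We shall need the following stability result for such maxima. Its proof is the Alexandrov–Bakelman–Pucci contact set argument, in the form with sliding test functions (cf. [13]). For a differentiable function $E$ put

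$$d_E(X,Y)=E(X)-E(Y)-\langle E'(Y),X-Y\rangle .$$

**Proposition 1.1.** *Let $\mathcal K\subset\mathbb{R}^m$ be a nonempty compact set. Let $E$ be a $C^2$ function with positive definite Hessian in a neighborhood of $\operatorname{co}\mathcal K$, and let $\|E'\|\le L$ on $\mathcal K$. Denote by $G$ the set of all $Q\in\mathbb{R}^m$ for which there is $Y\in\mathcal K$ with*

$$\langle Q,Y-X\rangle\ge d_E(X,Y)\qquad\forall X\in\mathcal K.\tag{5}$$

*Then $G$ is closed, and $\operatorname{vol}(G\cap U)\ge(1-mL/\sigma)\operatorname{vol}U$ for every ball $U$ of radius $\sigma$.*

**Proof.** Closedness follows from the compactness of $\mathcal K$. We may assume that $L<\sigma$.

Put $\Phi(Q)=\max_{X\in\mathcal K}\langle Q,X\rangle$. For $Q\in G$ the point $Y$ in (5) is the only maximizer, so $\Phi$ is differentiable at $Q$ and $Y=\Phi'(Q)$. Adding the inequalities (5) for $Q_1,Q_2\in G$ we get

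$$\langle Q_1-Q_2,Y_1-Y_2\rangle\ge\langle E'(Y_1)-E'(Y_2),Y_1-Y_2\rangle.\tag{6}$$

Since $E$ is strongly convex on $\operatorname{co}\mathcal K$, the maps $\Phi'$ and $\Theta(Q)=Q-E'(\Phi'(Q))$ are Lipschitz on $G$.

By the Alexandrov theorem [12, Theorem 13.51], $\Phi'$ is differentiable relative to its domain almost everywhere, and its derivative $J$ is symmetric and positive semidefinite. Consider such a point $Q\in G$ which is also a density point of $G$, and put $P=E''(\Phi'(Q))$. Every direction is tangent to $G$ at $Q$, so (6) gives $J\succeq JPJ$. Hence $0\preceq J^{1/2}PJ^{1/2}\preceq I$, and the Jacobian of $\Theta$ at $Q$ equals

$$\det(I-PJ)=\det(I-J^{1/2}PJ^{1/2})\in[0,1].$$

By the area formula, $\operatorname{vol}\Theta(G\cap U)\le\operatorname{vol}(G\cap U)$.

Let $W$ belong to the ball of radius $\sigma-L$ concentric with $U$, and let $Y$ maximize $\langle W,X\rangle+E(X)$ over $X\in\mathcal K$. Then $Q=W+E'(Y)$ lies in $U$ and satisfies (5), and $\Theta(Q)=W$. Thus $\operatorname{vol}(G\cap U)\ge(1-L/\sigma)^m\operatorname{vol}U$, and the Bernoulli inequality completes the proof. □

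## 2. Approximation on a grid with variable step

**Definition 2.1.** Divide each facet of the cube $[-1,1]^n$ into $2^{k(n-1)}$ equal closed cubes, called *cells of level $k$*. For such a cell $F$, let $p_F$ be the unit vector directed to its center, and let $\Delta_F=2^{-k}\sqrt n$ be its *step*. A *grid* $\mathbb G$ is a finite family of cells, possibly of different levels, which covers the boundary of the cube and has all steps at most $\frac12$.

The radial projection from the boundary of the cube to the unit sphere is nonexpansive, and its inverse is Lipschitz. Therefore every unit vector is within $\Delta_F$ of $p_F$ for some $F\in\mathbb G$, and

$$\|p_F-p_{F'}\|\gtrsim\Delta_F\quad\text{for different cells }F,F'\text{ of the same level.}\tag{7}$$

With a grid we associate the following linear programming problem in $(x,r)\in\mathbb{R}^n\times\mathbb{R}$:

$$r\to\min,\qquad(1-\Delta_F^2)\,r+(p_F,x)\ge s(p_F,A),\quad F\in\mathbb G.\tag{8}$$

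Without the factors $1-\Delta_F^2$ this is the problem of [2]. These factors place the approximating polyhedron inside the ball.

**Lemma 2.2.** *Problem (8) has a solution. Let $(x,r)$ be any solution and let $\Delta$ be the largest step among the cells whose constraints are active at $(x,r)$. Then*

$$A\subset B_r(x),\qquad r^2\le(1+4\Delta^2)R(A)^2,\qquad\|x-C(A)\|\le2\Delta R(A).$$

**Proof.** Feasible pairs obviously exist. Let $(x,r)$ be feasible and let $a\in A$ be farthest from $x$. Choose $F\in\mathbb G$ such that $(a-x)/\|a-x\|$ is within $\Delta_F$ of $p_F$. Then

$$(1-\Delta_F^2)\,r\ge(p_F,a-x)\ge(1-\tfrac12\Delta_F^2)\|a-x\|,$$

so $A\subset B_r(x)$. In particular (8) is bounded below and has a solution.

At a solution there are multipliers $\lambda_F\ge0$, vanishing for inactive constraints, with $\sum\lambda_Fp_F=0$ and $\sum\lambda_F(1-\Delta_F^2)=1$. Since $s(p_F,A)\le(p_F,C(A))+R(A)$,

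$$r=\sum\lambda_Fs(p_F,A)\le R(A)\sum\lambda_F\le\frac{R(A)}{1-\Delta^2}.$$

We have $(1-\Delta^2)^{-2}\le1+4\Delta^2$ for $\Delta\le\frac12$. The last assertion now follows from (4). □

**Algorithm.** Let $\varepsilon\in(0,\frac12]$. Start with the grid formed by all cells of the first level whose step is at most $\frac12$, and calculate $s(p_F,A)$ for them.

1. Find a solution $(x,r)$ of (8) and a cell $F$ of the largest step among those with active constraints.
2. If $2\Delta_F\le\varepsilon$, return $x$.
3. Otherwise replace $F$ by its $2^{n-1}$ subcells of the next level, calculate the supporting function for them, and go to step 1.

Let $N(A,\varepsilon)$ be the largest number of values of the supporting function used, over all admissible choices in step 1. Only cells with step greater than $\varepsilon/2$ are divided. So the algorithm always stops, and $N(A,\varepsilon)\lesssim\varepsilon^{1-n}$. By Lemma 2.2 its output satisfies (1).

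## 3. The set of almost contact points

For a probability measure $\mu$ on $A$ and a unit vector $u$ put

$$\operatorname{def}\mu=R(A)^2-\operatorname{tr}\Sigma_\mu\ge0,\qquad w_\mu(u)=(\Sigma_\mu u,u)^{1/2}.$$

**Definition 3.1.** Let $K\ge1$ and $\tau\ge0$. The set $A$ is *$(K,\tau)$-stable* if it has a Jung measure $\mu_0$ such that

$$|w_\mu(u)-w_{\mu_0}(u)|\le K\sqrt{\operatorname{def}\mu+\tau R(A)^2}\tag{9}$$

for all probability measures $\mu$ on $A$ and all unit vectors $u$.

This property is invariant under similarities. The algorithm commutes with translations and positive homotheties. So in this section we assume that $C(A)=0$ and $R(A)=1$. Then (2) with $x=0$ gives $\|\bar\mu\|^2\le\operatorname{def}\mu$.

For $h>0$ let $D_h$ be the set of all $a\in A$ for which there is a ball $B_r(x)$ with

$$A\subset B_r(x),\qquad r^2\le1+h^2,\qquad\|a-x\|^2\ge r^2-h^2.\tag{10}$$

Put $Z_h=D_h+B_h(0)$. This set is compact and contains all contact points. We first show that, for a stable set $A$, quadratic functions are almost affine on $Z_h$.

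Write $w=w_{\mu_0}$. Choose orthonormal coordinates in which $\Sigma_{\mu_0}=\operatorname{diag}(w_1^2,\dots,w_n^2)$ with $w_1\ge\dots\ge w_n\ge0$, and put $w_{n+1}=0$. Let $l$ be the number of indices $i$ with $w_i\ge Kh$. For $0\le j\le l$ define

$$H_j(z,b)=1+\sum_{i\le j}\frac{z_ib_i}{w_i^2},\qquad \pi_jz=(0,\dots,0,z_{j+1},\dots,z_n).$$

Since $\bar\mu_0=0$, we have

$$\int H_j(z,b)\,d\mu_0(b)=1,\qquad\int b\,H_j(z,b)\,d\mu_0(b)=z-\pi_jz.\tag{11}$$

**Lemma 3.2.** *Let $A$ be $(K,\tau)$-stable and $h^2\ge\tau$. Then for all $z\in Z_h$ and all unit vectors $u$*

$$\|\pi_lz\|\lesssim K^2h,\qquad\Big|(u,z)^2-\int(u,b)^2H_l(z,b)\,d\mu_0(b)\Big|\lesssim K^3h\,(w(u)+Kh).\tag{12}$$

*The integral in (12) is an affine function of $z$.*

**Proof.** Put $\Lambda_j=16\cdot401^jK^2$. We prove by induction on $j=0,\dots,l$ that

$$H_j(z,z)\le\Lambda_j\qquad\forall z\in Z_h.\tag{13}$$

This is clear for $j=0$. Suppose that (13) holds for some $j\le l$ and put $\theta=1/\Lambda_j$, so that $K\sqrt\theta\le\frac14$.

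Fix $z\in Z_h$. Write $z=a+\xi$ with $a\in D_h$ and $\|\xi\|\le h$, and take a ball $B_r(x)$ as in (10). The support of $\mu_0$ lies in $Z_h$, so by (13) and the Cauchy–Schwarz inequality $|\theta H_j(z,\cdot)|\le1$ on this support. In view of (11),

$$\mu=\theta\,\delta_a+\big(1-\theta H_j(z,\cdot)\big)\mu_0$$

is a probability measure on $A$ with mean $\bar\mu=\theta(\pi_jz-\xi)$. Here $\delta_a$ is the unit mass at $a$.

The function $g(b)=r^2-\|b-x\|^2$ is nonnegative on $A$. We have $g(a)\le h^2$ and $\int g\,d\mu_0=r^2-1-\|x\|^2\le h^2$, so $\int g\,d\mu\le3h^2$. Also $r\ge1$, and $\|x\|\le h$ by (4). Formula (2) gives

$$\operatorname{def}\mu=1-r^2+\int g\,d\mu+\|\bar\mu-x\|^2\le3h^2+(\theta\|\pi_jz\|+2h)^2 .$$

Consequently $\sqrt{\operatorname{def}\mu+\tau}\le4h+\theta\|\pi_jz\|$.

For a unit vector $u$ put

$$q(u)=\theta(u,z)^2+\int(u,b)^2\big(1-\theta H_j(z,b)\big)\,d\mu_0(b).$$

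Both terms are nonnegative. The number $\sqrt{q(u)}$ differs by at most $h$ from $\big(\int(u,b)^2d\mu(b)\big)^{1/2}$. The latter differs from $w_\mu(u)$ by at most $\|\bar\mu\|\le\sqrt{\operatorname{def}\mu}$. Hence, by (9),

$$\big|\sqrt{q(u)}-w(u)\big|\le h+2K\big(4h+\theta\|\pi_jz\|\big)\le9Kh+\tfrac12\sqrt\theta\,\|\pi_jz\|.\tag{14}$$

If $\pi_jz\ne0$, take $u=\pi_jz/\|\pi_jz\|$. Then $q(u)\ge\theta\|\pi_jz\|^2$ and $w(u)\le w_{j+1}$, and (14) gives

$$\sqrt\theta\,\|\pi_jz\|\le2w_{j+1}+18Kh.\tag{15}$$

This is also true if $\pi_jz=0$.

If $j<l$, the right-hand side of (15) is at most $20w_{j+1}$. Thus $z_{j+1}^2/w_{j+1}^2\le400\Lambda_j$, which proves (13) for $j+1$.

For $j=l$ the right-hand side of (15) is at most $20Kh$. Since $1/\theta\lesssim K^2$, we get the first estimate in (12). Now (14) gives $|\sqrt{q(u)}-w(u)|\le19Kh$ for every unit $u$, and so

$$|q(u)-w(u)^2|\le19Kh\,(2w(u)+19Kh).$$

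The expression under the modulus in (12) equals $(q(u)-w(u)^2)/\theta$, and the second estimate follows. □

A set on which all quadratic functions are exactly affine has at most $n+1$ points. The next lemma is a quantitative substitute for this fact. Its constant does not depend on the shape of the set.

**Lemma 3.3.** *Let $Z\subset\mathbb{R}^n$ be a nonempty compact set and $\operatorname{wid}(u)=\max_{z,z'\in Z}(u,z-z')$. Suppose that for some $\rho>0$ and every unit vector $u$ there is an affine function $\ell$ with*

$$|(u,z)^2-\ell(z)|\le\rho\operatorname{wid}(u)\qquad\forall z\in Z.\tag{16}$$

*Then $\operatorname{vol}Z\lesssim\rho^n$.*

**Proof.** We may assume that $\operatorname{vol}Z>0$. The hypothesis is invariant under isometries. By the John ellipsoid theorem we may therefore assume that there are $\omega_1\ge\dots\ge\omega_n>0$ for which the image $Z'$ of $Z$ under the map $y_i=z_i/\omega_i$ satisfies

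$$B_1(0)\subset\operatorname{co}Z'\subset B_n(0).$$

For a vector $u$ of arbitrary length the error in (16) becomes $\rho\|u\|\operatorname{wid}(u)$. If $i\le j$, then $y_i\pm y_j=(u,z)$ with $\|u\|\le2/\omega_j$ and $\operatorname{wid}(u)\le4n$. As $4y_iy_j=(y_i+y_j)^2-(y_i-y_j)^2$, we conclude that

$$\text{for }i\le j\text{ the function }y_iy_j\text{ is within }4n\rho/\omega_j\text{ of an affine function on }Z'.\tag{17}$$

Fix $y^0\in Z'$. For every hyperplane, $Z'$ contains a point at distance at least $1$ from it. So we can choose successively $y^1,\dots,y^n\in Z'$ such that the matrix $V=(v_{kj})$ with rows $v_k=y^k-y^0$ satisfies

$$|\det V|\ge1,\qquad\|v_k\|\le2n,\quad k=1,\dots,n.\tag{18}$$

In the variable $t=y-y^0$ consider the quadratic forms

$$P_j(t)=t_j\sum_{i\le j}\gamma^it_i,\qquad j=1,\dots,n,$$

with a parameter $\gamma\in[0,1]$. We claim that $\gamma$ can be chosen so that

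$$\big|\det\big(P_j(v_k)\big)_{k,j}\big|\gtrsim1.\tag{19}$$

Indeed, let $i(k)$ be the first index with $v_{k,i(k)}\ne0$. As $\gamma\to0$,

$$P_j(v_k)=\gamma^{i(k)}v_{k,i(k)}\big(v_{kj}+O(\gamma)\big).$$

This holds also for $j<i(k)$, because then $P_j(v_k)=v_{kj}=0$. Thus the determinant in (19) equals $(\det V+O(\gamma))\prod_k\gamma^{i(k)}v_{k,i(k)}$, and it is nonzero for small $\gamma>0$. The maximum of its modulus over $\gamma\in[0,1]$ is therefore a positive continuous function of $V$ on the compact set (18). This proves (19).

Let $\ell_j$ be the linear function which coincides with $P_j$ at $v_1,\dots,v_n$. The two also coincide at $0$. By (17), $P_j$ is within $4n^2\rho/\omega_j$ of some affine function $\tilde\ell_j$ on $Z'-y^0$. The same bound then holds for $|\ell_j-\tilde\ell_j|$ at $0,v_1,\dots,v_n$. By (18), the barycentric coordinates with respect to these points are bounded on $B_{2n}(0)$ by a constant depending only on $n$. Hence the map $\Psi=(P_1-\ell_1,\dots,P_n-\ell_n)$ satisfies

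$$|\Psi_j(t)|\lesssim\rho/\omega_j\qquad\forall t\in Z'-y^0.\tag{20}$$

The coefficients of the quadratic map $\Psi$ are $\lesssim1$ in modulus, and

$$|\det\Psi'(0)|=\frac{|\det(P_j(v_k))|}{|\det V|}\gtrsim1 .$$

So there is $\eta>0$, depending only on $n$, such that $\|\Psi'(0)^{-1}\Psi'(t)-I\|\le\frac12$ on $B_\eta(0)$. On this ball $\Psi$ is injective and $|\det\Psi'|\gtrsim1$. From (20) we obtain

$$\operatorname{vol}\big(Z'\cap B_\eta(y^0)\big)\lesssim\frac{\rho^n}{\omega_1\cdots\omega_n}.$$

The set $Z'\subset B_n(0)$ is covered by $\lesssim1$ balls of radius $\eta$ with centers in $Z'$. It remains to note that $\operatorname{vol}Z=\omega_1\cdots\omega_n\operatorname{vol}Z'$. □

**Theorem 3.4.** *Let $\varepsilon\in(0,\frac12]$ and let $A$ be $(K,\varepsilon^2)$-stable. Then $N(A,\varepsilon)\lesssim K^{3n}\ln\frac1\varepsilon$.*

**Proof.** Let $h\ge\varepsilon$. We check that $Z=Z_h$ satisfies (16) with $\rho\lesssim K^3h$. The support of $\mu_0$ lies in $Z_h$, so $w(u)\le\operatorname{wid}(u)$. If $\operatorname{wid}(u)\ge Kh$, the required estimate follows from (12). Otherwise fix $z^0\in Z_h$. Then $(u,z)^2$ differs from an affine function by $(u,z-z^0)^2\le Kh\operatorname{wid}(u)$. By Lemma 3.3,

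$$\operatorname{vol}Z_h\lesssim K^{3n}h^n.\tag{21}$$

Suppose that the algorithm divides a cell $F$ of step $\Delta\in(\frac\varepsilon2,\frac12]$ when the current solution of (8) is $(x,r)$. Put $h=6\Delta$ and take $a\in A$ with $(p_F,a)=s(p_F,A)$. By Lemma 2.2,

$$\|a-x\|\le r,\qquad r^2\le1+4\Delta^2\le2,\qquad0\le r-1\le\Delta,\qquad\|x\|\le2\Delta .$$

The constraint of $F$ is active, that is, $(p_F,a-x)=(1-\Delta^2)r$. Therefore

$$\|a-x\|^2\ge r^2-4\Delta^2,\qquad\|a-x-rp_F\|^2\le2r^2\Delta^2\le4\Delta^2 .$$

It follows that $a\in D_h$ and $\|a-p_F\|\le5\Delta$. Hence $B_\Delta(p_F)\subset Z_h$.

By (7) and (21), the number of cells of this level which are divided during the whole run is $\lesssim K^{3n}$. There are at most $1+\log_2\frac1\varepsilon$ levels with step in $(\frac\varepsilon2,\frac12]$. The initial grid and each division require $\lesssim1$ values. □

## 4. The number of values for a perturbed set

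**Lemma 4.1.** *Let $A\subset\mathbb{R}^n$ be a convex compact set with more than one point. Let $\sigma\in(0,\frac12]$ and let $Q$ be uniformly distributed in $U_\sigma$.*

*(a) For $\tau\in(0,\frac12]$ and $\alpha\in(0,1)$ there is $K\ge 1$ with $K^2\lesssim\frac{\ln(1/\tau)}{\sigma\alpha}$ such that $A_Q$ is $(K,\tau)$-stable with probability at least $1-\alpha$.*

*(b) With probability one, $A_Q$ is $(K,0)$-stable for some $K$ depending on $A$ and $Q$.*

**Proof.** We may assume that $R(A)=1$. Let $\mathcal K$ be the set of covariance matrices of probability measures on $A$. It is compact, and by (3) the eigenvalues of its elements lie in $[0,1]$.

We apply Proposition 1.1 to $E(X)=\kappa\operatorname{tr}\varphi(X)$, where $\kappa>0$, $\tau>0$, and $\varphi$ is real analytic with $\varphi''>0$ on $(-\tau,+\infty)$. The function $E$ is smooth for $X\succ-\tau I$, and $E'(X)=\kappa\varphi'(X)$. So we can take $L=\kappa\sqrt n\max_{[0,1]}|\varphi'|$.

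Let $X$ and $Y$ have eigenvalues $x_i$, $y_j$ and orthonormal eigenvectors $u_i$, $v_j$. The numbers $c_{ij}=(u_i,v_j)^2$ form a doubly stochastic matrix. As in the usual proof of the Klein trace inequality,

$$d_E(X,Y)=\kappa\sum_{i,j}c_{ij}\,d_\varphi(x_i,y_j),\qquad\|f(X)-f(Y)\|_F^2=\sum_{i,j}c_{ij}\big(f(x_i)-f(y_j)\big)^2\tag{22}$$

for any function $f$ defined on the two spectra. Taking $f(t)=t$ we see that $E$ has a positive definite Hessian.

Let $Q\in G\cap U_\sigma$ and let $Y$ be the matrix from (5). Every probability measure $\mu$ on $A_Q$ is the image of a measure on $A$. If $X\in\mathcal K$ is the covariance matrix of the latter, then $\Sigma_\mu=Q^{1/2}XQ^{1/2}$. The eigenvalues of $Q$ lie in $[\frac12,\frac32]$, so

$$R(A_Q)^2=\langle Q,Y\rangle\ge\tfrac12,\qquad\operatorname{def}\mu=\langle Q,Y-X\rangle\ge d_E(X,Y).\tag{23}$$

In particular, $X=Y$ for any Jung measure $\mu_0$ of $A_Q$. Since $w_\mu(u)=\|X^{1/2}Q^{1/2}u\|$, for unit $u$ we get

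$$|w_\mu(u)-w_{\mu_0}(u)|^2\le\tfrac32\|X^{1/2}-Y^{1/2}\|_F^2=\tfrac32\sum_{i,j}c_{ij}\big(\sqrt{x_i}-\sqrt{y_j}\big)^2.\tag{24}$$

(a) Take

$$\varphi(t)=(t+\tau)\ln(t+\tau)-t,\qquad\kappa=\frac{\sigma\alpha}{m\sqrt n\,\ln(1/\tau)} .$$

Then $|\varphi'|\le\ln\frac1\tau$ on $[0,1]$, so $Q\in G$ with probability at least $1-\alpha$.

For positive $x',y'$, the inequality $\ln\sqrt{y'/x'}\le\sqrt{y'/x'}-1$ gives $x'\ln\frac{x'}{y'}-x'+y'\ge(\sqrt{x'}-\sqrt{y'})^2$. Thus $d_\varphi(x,y)\ge(\sqrt{x+\tau}-\sqrt{y+\tau})^2$ for $x,y\ge0$. As $0\le\sqrt{t+\tau}-\sqrt t\le\sqrt\tau$, we obtain

$$(\sqrt x-\sqrt y)^2\le2d_\varphi(x,y)+2\tau .$$

By (22)–(24),

$$|w_\mu(u)-w_{\mu_0}(u)|^2\le\frac3\kappa\operatorname{def}\mu+6n\tau R(A_Q)^2,$$

and we can take $K^2=\max\{3/\kappa,6n\}$.

(b) Fix $\alpha\in(0,1)$. For $\tau=1,\frac12,\frac13,\dots$ take

$$\varphi(t)=t^2+t-\tau\ln(t+\tau),\qquad\kappa=\frac{\sigma\alpha}{3m\sqrt n}.$$

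Then $0\le\varphi'\le3$ on $[0,1]$, so each of the corresponding sets $G=G_\tau$ has probability at least $1-\alpha$. The same is then true for the set of those $Q$ which belong to infinitely many $G_\tau$.

Fix such a $Q$. The matrix $Y$ is the unique maximizer of $\langle Q,\cdot\rangle$ on $\mathcal K$, so it does not depend on $\tau$. Let $y_*\in(0,1]$ be its least positive eigenvalue. For $x\ge0$ and $y\ge y_*$,

$$d_\varphi(x,y)\ge(x-y)^2\ge y_*(\sqrt x-\sqrt y)^2 .$$

Moreover,

$$d_\varphi(x,0)=x^2+x-\tau\ln(1+x/\tau)\to x^2+x\ge y_*x\qquad\text{as }\tau\to0 .$$

Passing to the limit in (22), (23) and using (24), we get

$$|w_\mu(u)-w_{\mu_0}(u)|^2\le\frac{3}{2\kappa y_*}\operatorname{def}\mu .$$

Since $\alpha$ is arbitrary, (b) follows. □

**Theorem 4.2.** *Let $A\subset\mathbb{R}^n$ be a convex compact set with more than one point. Let $\varepsilon,\sigma\in(0,\frac12]$, $\alpha\in(0,1)$, and let $Q$ be uniformly distributed in $U_\sigma$. Then with probability at least $1-\alpha$*

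$$N(A_Q,\varepsilon)\le c_n\Big(\frac{\ln(1/\varepsilon)}{\sigma\alpha}\Big)^{3n/2}\ln\frac1\varepsilon,$$

*where $c_n$ depends only on $n$.*

**Proof.** Apply Lemma 4.1(a) with $\tau=\varepsilon^2$ and then Theorem 3.4. □

**Theorem 4.3.** *Let $A\subset\mathbb{R}^n$ be a convex compact set with more than one point. For Lebesgue almost every $n\times n$ matrix $T$, the set $A'=TA$ has the following properties, with positive constants $c_1,c_2$ depending on $A'$.*

*(a) $N(A',\varepsilon)\le c_1\ln\frac1\varepsilon$ for all $\varepsilon\in(0,\frac12]$.*

*(b) The contact points of $A'$ are the vertices $a_0,\dots,a_k$ of a simplex, $k\le n$, which contains $C(A')$ in its relative interior, and*

$$R(A')^2-\|a-C(A')\|^2\ge c_2\min_i\|a-a_i\|^2\qquad\forall a\in A'.$$

**Proof.** Fix an invertible matrix $T_0$. A matrix $S$ close to $I$ can be written as $S=OQ^{1/2}$, where $O$ is orthogonal and $Q=S^TS\in U_{1/2}$. The map $S\mapsto S^TS$ is a submersion near $I$, so the preimage of a null set is a null set. By Lemma 4.1(b) applied to $T_0A$, for almost all $S$ near $I$ the set $ST_0A$ is $(K,0)$-stable for some $K$. Countably many such neighborhoods cover all invertible matrices. Thus $A'$ is $(K,0)$-stable, with some $K$, for almost every $T$. Now (a) follows from Theorem 3.4.

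To prove (b), normalize $A'$ as in Section 3 and let $a_0,\dots,a_k$ be the support of $\mu_0$. Every polynomial $P$ of degree at most two is a linear combination of an affine function and squares $(u,z)^2$. So (11) and (12) give, uniformly in $h\in(0,1]$ and $z\in Z_h$,

$$P(z)=\int P(b)H_l(z,b)\,d\mu_0(b)+O(h).$$

Choose affine functions $\beta_0,\dots,\beta_k$ on $\mathbb{R}^n$ with $\sum\beta_i\equiv1$ and $\beta_i(a_j)=0$ for $i\ne j$. The coordinates of $\beta_i(z)(z-a_i)$ vanish on the support of $\mu_0$, so they are $O(h)$ on $Z_h$. At every point some $\beta_i$ is at least $\frac1{n+1}$. Hence $\min_i\|z-a_i\|=O(h)$ on $Z_h$.

A point $a\in A'$ belongs to $Z_h$ whenever $h>0$ and $h^2\ge1-\|a\|^2$. This gives the inequality in (b), which shows that there are no other contact points. Finally, $C(A')=\bar\mu_0$ is a convex combination of $a_0,\dots,a_k$ with positive weights. □

We now show that the logarithm and a power of $1/\sigma$ are unavoidable. The proof uses the familiar device of attaching a small spike which the calculated values do not detect.

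**Theorem 4.4.** *Let $0<\varepsilon\le\sigma\le10^{-3}$. Consider any deterministic algorithm which has access only to values of the supporting function and ensures (1) for every convex compact set. Let $A=B_1(0)$. Then for every $Q\in U_\sigma$ the number of values used on the set $A_Q$ is*

$$\gtrsim\sigma^{-(n-1)/2}\ln\frac\sigma\varepsilon .$$

**Proof.** We may assume that the supporting function is calculated only at unit vectors. The set $A_Q$ is an ellipsoid with center $0$. Let $R=R(A_Q)$ be its largest semiaxis and $e$ a corresponding unit eigenvector of $Q$. For a unit vector $q$,

$$s(q,A_Q)^2=(Qq,q)\ge R^2-2\sigma\|q-e\|^2 .$$

Since $R^2\ge\frac12$ and $0<s(q,A_Q)\le R$, it follows that $s(q,A_Q)\ge R(1-4\sigma\|q-e\|^2)$.

For a unit vector $p$ put $z=(1+6\varepsilon)Rp$ and $A'=\operatorname{co}(A_Q\cup\{z\})$. Then $A'\subset B_{(1+3\varepsilon)R}(3\varepsilon Rp)$, so

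$$\|C(A')\|\ge\|z\|-R(A')\ge3\varepsilon R>\varepsilon R+\varepsilon R(A').$$

No output satisfies (1) for both $A_Q$ and $A'$. Hence the run on $A_Q$ uses a vector $q$ with $(q,z)>s(q,A_Q)$. For this vector

$$\|p-q\|^2<12\varepsilon+8\sigma\|q-e\|^2.\tag{25}$$

Let $\Omega$ be the set of unit vectors $p$ with $\|p-e\|\ge\sqrt{\varepsilon/\sigma}$. For $p\in\Omega$, (25) and the triangle inequality give

$$\|p-q\|\le\frac{\sqrt{12}+\sqrt8}{1-\sqrt{8\sigma}}\sqrt\sigma\,\|p-e\|\le7\sqrt\sigma\,\|p-e\|\le\tfrac14\|p-e\|.\tag{26}$$

Consider the measure $\|p-e\|^{1-n}dp$ on the unit sphere. The measure of $\Omega$ is $\gtrsim\ln\frac\sigma\varepsilon$. For a fixed $q$, the vectors $p$ satisfying (26) have $\frac45\|q-e\|\le\|p-e\|\le\frac43\|q-e\|$ and lie within $10\sqrt\sigma\|q-e\|$ of $q$. So they form a set of measure $\lesssim\sigma^{(n-1)/2}$. These sets, taken over all $q$ used in the run, cover $\Omega$. □

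**Remark 4.5.** Both the perturbation and the adaptive choice of the grid are essential.

For small $\varepsilon$, Theorem 4.4 with $\sigma=2\varepsilon$ and $Q=I$ shows that the unperturbed ball requires $\gtrsim\varepsilon^{-(n-1)/2}$ values.

Next, (25) with $p=e$ shows that values which guarantee (1) for the ellipsoid $A_Q$ must include one at a vector within $4\sqrt\varepsilon$ of $e$. The major axis of $A_Q$ is uniformly distributed. So a grid fixed in advance, whose values guarantee (1) for half of the matrices $Q\in U_\sigma$, also has $\gtrsim\varepsilon^{-(n-1)/2}$ elements.

**Remark 4.6.** By Theorems 4.2 and 4.4, the best exponent of $1/\sigma$ in an estimate which is polylogarithmic in $1/\varepsilon$ lies between $(n-1)/2$ and $3n/2$. We do not know its exact value. Nor do we know whether such an estimate holds for the expectation of $N(A_Q,\varepsilon)$.

Finally, we count the arithmetic operations. Problem (8) has $n+1$ variables, so it can be solved in a number of operations linear in the number of constraints [11]. A run which uses $N$ values of the supporting function thus takes $O(N^2)$ further operations. By Theorem 4.3, for every $A$ and almost every $T$ there is $c>0$ such that, for all large $N$, within $N$ values the algorithm produces a point $x$ with the guaranteed estimate

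$$\|x-C(TA)\|\le R(TA)\exp(-cN).$$

## References

[1] P. A. Arkhipov: *An algorithm for finding the generalized Chebyshev center of sets defined via their support functions*, Autom. Remote Control 85/6 (2024) 522–532.

[2] M. V. Balashov: *Approximate calculation of the Chebyshev center for a convex compact set in $\mathbb{R}^n$*, J. Convex Analysis 29/1 (2022) 157–164.

[3] M. V. Balashov: *Covering a set by a convex compactum: error estimates and computation*, Mat. Zametki 112/3 (2022) 337–349.

[4] R. Beier, B. Vöcking: *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. 35/4 (2006) 855–881.

[5] M. Berger: *Geometry I*, Springer, Berlin (1987).

[6] J. Bolte, A. Daniilidis, A. S. Lewis: *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res. 36/1 (2011) 55–70.

[7] K. Du, R. B. Kearfott: *The cluster problem in multivariate global optimization*, J. Global Optim. 5 (1994) 253–265.

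[8] D. J. Elzinga, D. W. Hearn: *The minimum covering sphere problem*, Management Sci. 19/1 (1972) 96–104.

[9] C. A. Floudas, O. Stein: *The adaptive convexification algorithm: a feasible point method for semi-infinite programming*, SIAM J. Optim. 18/4 (2007) 1187–1208.

[10] J. A. Kelner, E. Nikolova: *On the hardness and smoothed complexity of quasi-concave minimization*, in: Proc. 48th IEEE Symposium on Foundations of Computer Science (2007) 472–482.

[11] N. Megiddo: *Linear programming in linear time when the dimension is fixed*, J. ACM 31/1 (1984) 114–127.

[12] R. T. Rockafellar, R. J.-B. Wets: *Variational Analysis*, Springer, Berlin (1998).

[13] O. Savin: *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations 32/4 (2007) 557–578.

[14] D. A. Spielman, S.-H. Teng: *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM 51/3 (2004) 385–463.

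[15] T. Zamfirescu: *Inscribed and circumscribed circles to convex curves*, Proc. Amer. Math. Soc. 80/3 (1980) 455–457.
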